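\documentclass[conference,onecolumn,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\uB}{u_{\mathrm{B}}}
\newcommand{\vB}{v_{\mathrm{B}}}
\newcommand{\wB}{w_{\mathrm{B}}}
\newcommand{\ec}{\epsilon_{\mathrm{c}}}

\begin{document}

\title{The First-Order Threshold Gain of Multi-Dimensional Spatial Coupling
for Scalar Double-Well Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far multi-dimensional spatial coupling can push belief propagation (BP) beyond the potential threshold of the uncoupled system. We consider monotone scalar density evolution with a non-degenerate double-well potential, coupled with width $W$ on a $K$-dimensional convex region of size $L$. For fixed $K$ and $W\ll L\ll W^{3}$, the gain in the BP threshold is $(c+o(1))W/L$, where $c$ is given exactly by a variational problem of mean-curvature type. To first order, this gain is strictly smaller than the gain in the potential threshold of the coupled system, but at least $1-1/K$ times as large. The fraction $1-1/K$ is attained. For the hypercube, $c$ is zero for $K=1$, increases strictly with $K$, and grows as $\sqrt{K}$.
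\end{abstract}

\section{Introduction}
Spatial coupling lets belief propagation (BP) reach the maximum-a-posteriori (MAP) threshold of low-density parity-check (LDPC) codes, as Kudekar et al.~\cite{Kudekar11} showed for the erasure channel. For general monotone density-evolution (DE) recursions coupled along a chain, this threshold saturation has been explained by potential functions~\cite{Yedla14,Yedla12} and by traveling waves~\cite{Kudekar15}. A chain with a wide window converges to the state imposed at its boundary when that state is the unique global minimizer of the potential.

Ohashi et al.~\cite{Ohashi13} introduced coupling on a $K$-dimensional lattice. Takeuchi, Tanaka, and Kasai~\cite{Takeuchi13} analyzed it on a hypercube through a continuum approximation. Their Theorem~2 states the same sufficient condition for every $K$, and they concluded that the improvement of BP does not depend on the dimension. Recently, Kasai~\cite{Kasai26} proved for the exact DE in every fixed dimension that a bounded seed suffices below the potential threshold. In all these results the boundary state minimizes the potential. We ask by how much this condition can be violated.

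The undecoded part of a coupled system carries a surface energy. For $K\geq2$, it may therefore shrink even when the bad solution has the lower potential. Surface tension and curvature-driven fronts are well known for nonlocal mean-field models~\cite{Alberti98,Katsoulakis97}. To our knowledge, however, the resulting threshold of a spatially-coupled (SC) system has not been determined. We determine it from the exact lattice recursion.

Consider a monotone scalar system with a non-degenerate double-well potential, coupled with width $W$ on a convex region of size $L$, where $K$ is fixed and $W\ll L\ll W^{3}$. Our contributions are the following:
(i)~We find the exact coefficients of $W/L$ in the BP threshold and in the potential threshold of the SC system (Theorem~\ref{thm:threshold}).
(ii)~Their ratio always lies in $[1-1/K,1)$, and the value $1-1/K$ is attained (Theorem~\ref{thm:ratio}).
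(iii)~On the hypercube, each additional dimension strictly increases the BP coefficient, which grows as $\sqrt{K}$ with a constant that we identify (Theorem~\ref{thm:cube}). Thus, the equivalence of all dimensions asserted in \cite{Takeuchi13} holds at leading order and fails at the next one.

For vector systems with convex update potentials, and for fixed $W$, we prove only a limit on the possible gain (Proposition~\ref{prop:vector}). The gain has the same order in $W/L$ as the rate loss due to the boundary, and we do not claim a better tradeoff between rate and threshold.

\section{System Model}
\subsection{Notation}
We write $[i:j]=\{i,\ldots,j\}$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the volume of a set, and $\vee$, $\wedge$ denote the componentwise maximum and minimum. The random vectors $m$ and $Z$ are uniform on $[-W:W]^{K}$ and $[-1,1]^{K}$, respectively. The window average of a field $u$ is $\langle u\rangle(l)=\E[u(l+m)]$. In integrals and $L^{1}$ norms, a field on $\mathbb{Z}^{K}$ is identified with the step function $x\mapsto u(\lfloor Lx\rfloor)$ on $\mathbb{R}^{K}$.

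Let $\eta=W/L$. Unless stated otherwise, $K$ is fixed and limits are taken along an arbitrary sequence of pairs $(L,W)$ with $W\to\infty$ and $\eta\to0$.

\subsection{Uncoupled System}
The uncoupled DE is $u(t+1)=f(g(u(t)))$, where $f$ and $g$ depend on a parameter $\epsilon$ in an open interval. Let $F(v)=\int_{0}^{v}f$ and $G(u)=\int_{0}^{u}g$. The potential of \cite{Yedla12,Takeuchi13} is
\begin{equation} \label{potential}
V(u)=ug(u)-G(u)-F(g(u)).
\end{equation}

\begin{assumption} \label{as:monotone}
The maps $f,g:[0,1]\to[0,1]$ are strictly increasing and vanish at $0$. They are non-decreasing in $\epsilon$, and twice continuously differentiable jointly in their argument and $\epsilon$.
\end{assumption}

\begin{assumption} \label{as:well}
At some $\epsilon=\ec$, the potential is non-negative on $[0,1]$ and vanishes exactly at $0$ and at a point $\uB\in(0,1)$. This point is the largest fixed point (FP) of $f\circ g$, and $(f\circ g)'<1$ at both $0$ and $\uB$. Furthermore, $\mu=-\partial_{\epsilon}V(\uB)>0$ at $\epsilon=\ec$.
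\end{assumption}

Both assumptions are in force everywhere except in Proposition~\ref{prop:vector}. The good solution is $0$, the bad solution is $\uB$, and $\ec$ is the potential threshold. We put $\vB=g(\uB)<1$ and $\wB=(\uB,\vB)$, evaluated at $\ec$. Regular LDPC codes on the erasure channel with degrees $3\leq d_{v}<d_{c}$ satisfy the assumptions, by the description of their FPs in \cite{Kudekar11}. There $f(v)=\epsilon v^{d_{v}-1}$, $g(u)=1-(1-u)^{d_{c}-1}$, and $\mu=\vB^{d_{v}}/d_{v}$.

We work with the variables $a=f(v)$ and $b=g(u)$, which are the affine coordinates of \cite{Takeuchi13}. Let $F^{*}(a)=\max_{v\in[0,1]}\{av-F(v)\}$ and define $G^{*}$ likewise. These functions are continuously differentiable. Their derivatives $\phi$ and $\psi$ are the inverses of $f$ and $g$, extended by the value $1$ above $f(1)$ and $g(1)$. Following \cite{Kudekar15}, we define
\begin{equation}
U_{\epsilon}(a,b)=F^{*}(a)+G^{*}(b)-ab,\qquad U=U_{\ec}.
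\end{equation}

\begin{proposition} \label{prop:U}
The function $U$ is non-negative on $[0,1]^{2}$ and vanishes only at $0$ and $\wB$, with $\nabla U(\wB)=0$. The derivative $\partial_{\epsilon}U_{\epsilon}$ is jointly continuous. It vanishes at $0$ and equals $-\mu$ at $\wB$ for $\epsilon=\ec$.
\end{proposition}
\begin{IEEEproof}
We have $U(a,b)\geq G^{*}(b)-F(b)$, with equality for $b<1$ exactly when $a=f(b)$. The right-hand side equals $V(u)$ for $b=g(u)$. For $b>g(1)$ its derivative is $1-f(b)\geq0$, so it is at least $V(1)>0$. This identifies the zeros, and $\wB$ is an interior minimum. Since $F$ is strictly convex, the envelope theorem gives $\partial_{\epsilon}F^{*}(a)=-(\partial_{\epsilon}F)(\phi(a))$, and similarly for $G^{*}$. Finally, differentiating (\ref{potential}) at the FP $\uB$ gives $\mu=\partial_{\epsilon}F(\vB)+\partial_{\epsilon}G(\uB)$.
\end{IEEEproof}

\subsection{Spatially-Coupled System}
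Let $\Omega\subset\mathbb{R}^{K}$ be a bounded open convex set containing the origin, and let $\Lambda=\mathbb{Z}^{K}\cap L\Omega$. The SC system is
\begin{equation} \label{DE}
v(\cdot,t)=\langle g(u(\cdot,t))\rangle,\qquad
u(\cdot,t+1)=1_{\Lambda}\langle f(v(\cdot,t))\rangle
\end{equation}
on $\mathbb{Z}^{K}$. For the hypercube $\mathcal{C}_{K}=(-1,1)^{K}$, this is the system of \cite{Takeuchi13} with the boundary fixed to the good solution. From $u(\cdot,0)=1_{\Lambda}$, the iterates decrease to a FP. We say that BP \emph{succeeds} if this FP is zero, and \emph{fails} otherwise.

A \emph{state} is a finitely supported field $w=(a,b):\mathbb{Z}^{K}\to[0,1]^{2}$. It is \emph{admissible} if $b=0$ outside $\Lambda$. Its energy is
\begin{equation} \label{energy}
H_{\epsilon}(w)=\sum_{l}\E\left[U_{\epsilon}(a(l),b(l+m))\right].
\end{equation}
Minimizing over $a$ with $b=g(u)$ gives the $K$-dimensional version of the coupled potential in \cite{Yedla14}. The partial derivatives are
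\begin{equation} \label{gradient}
\frac{\partial H_{\epsilon}}{\partial a(l)}=\phi(a(l))-\langle b\rangle(l),\qquad
\frac{\partial H_{\epsilon}}{\partial b(l)}=\psi(b(l))-\langle a\rangle(l).
\end{equation}
Since $-ab$ is submodular, so are $U_{\epsilon}$ and $H_{\epsilon}$:
\begin{equation} \label{submodular}
H_{\epsilon}(w\vee w')+H_{\epsilon}(w\wedge w')\leq H_{\epsilon}(w)+H_{\epsilon}(w').
\end{equation}

\begin{definition}[Thresholds]
The BP threshold $\epsilon_{\mathrm{BP}}$ is the supremum of all $\epsilon$ for which BP succeeds. The potential threshold $\epsilon_{\mathrm{pot}}$ of the SC system is the supremum of all $\epsilon$ for which $H_{\epsilon}\geq0$ on admissible states.
\end{definition}

Thus, $\epsilon_{\mathrm{pot}}$ is the point at which the uniform good solution ceases to be a global minimizer. It is the counterpart of the MAP threshold in the potential theory.

\begin{lemma} \label{lem:apriori}
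There are $\theta,q\in(0,1)$ such that, for $\epsilon$ near $\ec$, every non-zero FP $u$ of (\ref{DE}) satisfies
\begin{equation}
\theta<\max u\leq\uB+O(|\epsilon-\ec|).
\end{equation}
Moreover, if $u\leq\theta$ on $l+[-2jW:2jW]^{K}$ for an integer $j\geq0$, then $u(l)\leq q^{j}$.
\end{lemma}
\begin{IEEEproof}
The value $u(l)$ is at most $f(g(s))$, where $s$ is the maximum of $u$ on $l+[-2W:2W]^{K}$. Choose $\theta$ and $q$ so that $f(g(s))\leq qs$ for $s\leq\theta$ and all $\epsilon$ near $\ec$. This gives the lower bound and, by iteration, the last claim. At $\ec$, Assumption~\ref{as:well} gives $s-f(g(s))\geq c(s-\uB)$ on $[\uB,1]$ for some $c>0$. The upper bound follows, because $s=\max u$ satisfies $s\leq f(g(s))$ at $\epsilon$.
\end{IEEEproof}

\section{Sharp-Interface Limit}
The approximation in \cite{Takeuchi13} expands (\ref{DE}) to second order in the window. A front, however, varies on the scale of the window itself. We keep the whole window and let the front become a surface.

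The energy of a monotone front is convex in its inverse profile. This is the displacement convexity of El-Khatib et al.~\cite{ElKhatib19}, which we use in the following form. For bounded measurable functions $\alpha$ on $[0,\uB]$ and $\beta$ on $[0,\vB]$, and with $\phi,\psi$ taken at $\ec$, let
\begin{equation}
Q(\alpha,\beta)=\int_{0}^{\uB}\phi\alpha\,ds+\int_{0}^{\vB}\psi\beta\,dt
-\int_{0}^{\uB}\!\!\int_{0}^{\vB}\min\{\alpha(s),\beta(t)\}\,dt\,ds.
\end{equation}
The functional $Q$ is convex, positively homogeneous, and $2$-Lipschitz in each argument for the $L^{1}$ norm. Since $U(\wB)=0$, it is unchanged when the same constant is added to $\alpha$ and $\beta$. We call $(\alpha,\beta)$ a \emph{profile} if both functions are non-increasing. For a profile, the layer-cake formula gives
\begin{equation} \label{coarea}
Q(\alpha,\beta)=\int_{\mathbb{R}}U\bigl(|\{\alpha>\tau\}|,|\{\beta>\tau\}|\bigr)\,d\tau\geq0.
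\end{equation}

\begin{definition}[Surface Tension]
For an integrable real random variable $Y$ and for $p\in\mathbb{R}^{K}$, let
\begin{equation}
S(Y)=\inf_{(\alpha,\beta)}\E\left[Q(\alpha,\beta+Y)\right],\qquad
\sigma(p)=S(p\cdot Z),
\end{equation}
where the infimum is over deterministic profiles.
\end{definition}

By (\ref{coarea}), $S(Y)$ is the least energy of a one-dimensional monotone front whose window is the law of $Y$.

\begin{lemma} \label{lem:sigma}
We have $|S(Y)-S(Y')|\leq2\E|Y-Y'|$ and $S(tY)=tS(Y)$ for $t\geq0$. There is $\gamma>0$ with $S(Y)\geq\gamma\E|Y|$ for all symmetric $Y$. The function $\sigma$ is a norm, is invariant under permutations of coordinates, and is non-decreasing in each $|p_{i}|$.
\end{lemma}
\begin{IEEEproof}
The first two claims and the convexity of $\sigma$ follow from the corresponding properties of $Q$. Let
\begin{equation} \label{gamma}
\gamma=\min\{U(a,b):(a-\uB/2)(b-\vB/2)\leq0\}>0.
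\end{equation}
For the profile $(\alpha,\beta+Y)$, the integrand in (\ref{coarea}) is at least $\gamma$ when $\tau$ lies between $\alpha(\uB/2)$ and $\beta(\vB/2)+Y$. Hence $S(Y)\geq\gamma\min_{d}\E|Y-d|=\gamma\E|Y|$. The symmetries of $Z$ make $\sigma$ invariant under permutations and sign changes of coordinates. Together with convexity, this gives the remaining claims.
\end{IEEEproof}

For a bounded measurable set $A$, let $\Per(A)$ be the integral of $\sigma(\nu)$ over its reduced boundary, where $\nu$ is the unit normal. We set $\Per(A)=\infty$ if $A$ does not have finite perimeter. We use the coarea formula, the divergence theorem, and the following standard facts~\cite{Maggi12}.
\begin{itemize}
\item $\Per$ is lower semicontinuous in $L^{1}$, and subsets of a bounded region with bounded perimeter form a precompact family.
\item $\Per(A\cup D)+\Per(A\cap D)\leq\Per(A)+\Per(D)$.
\item $\Per(A)\geq c|A|^{1-1/K}$ whenever $|A|>0$, for some $c>0$.
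\item If $\chi$ is a mollification of $1_{A}$, then $\int\sigma(\nabla\chi)\leq\Per(A)$. The integral tends to $\Per(A)$ as the radius of the mollifier tends to zero.
\end{itemize}

For a fixed $\lambda\in\mathbb{R}$, put
\begin{equation} \label{scaling}
\epsilon=\ec+\frac{\lambda\eta}{\mu},\qquad
\mathcal{H}_{\lambda}(w)=\frac{H_{\epsilon}(w)}{\eta L^{K}},\qquad
J_{\lambda}(A)=\Per(A)-\lambda|A|.
\end{equation}
For $\lambda>0$, the bad solution lies below the good one in potential by $(\lambda+o(1))\eta$, so the hypothesis of \cite[Theorem~2]{Takeuchi13} is violated. A sequence of states is \emph{confined} if it is supported in $[-RL,RL]^{K}$ for a fixed $R$. We write $w\to A$ if $w\to\wB1_{A}$ in $L^{1}(\mathbb{R}^{K})$.

\begin{theorem} \label{thm:limit}
The following statements hold.
\begin{enumerate}
\item[(a)] A confined sequence on which $\mathcal{H}_{\lambda}$ is bounded above has a subsequence with $w\to A$ for some set $A$.
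\item[(b)] If a confined sequence satisfies $w\to A$, then $\liminf\mathcal{H}_{\lambda}(w)\geq J_{\lambda}(A)$.
\item[(c)] For every bounded set $A$ of finite perimeter, there is a confined sequence $w\leq\wB$ with $w\to A$ and $\mathcal{H}_{\lambda}(w)\to J_{\lambda}(A)$. For each $r>0$, it eventually satisfies $w(l)=\wB1_{A}(l/L)$ whenever $l/L$ has distance at least $r$ from $\partial A$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:limit} is a two-field lattice analogue of the $\Gamma$-convergence theorem of Alberti and Bellettini~\cite{Alberti98}. The use of convexity and a coarea formula for such limits follows the idea of \cite{Chambolle10}. We call a sequence as in (c) a \emph{recovery sequence}.

\begin{IEEEproof}
By Proposition~\ref{prop:U}, $\mathcal{H}_{\lambda}-\mathcal{H}_{0}$ is bounded on a confined sequence, and tends to $-\lambda|A|$ if $w\to A$. It thus suffices to consider
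\begin{equation}
\mathcal{H}_{0}(w)=\frac{1}{\eta}\int\E\left[U(a(x),b(x+\eta Z_{W}))\right]dx,\qquad Z_{W}=m/W.
\end{equation}
Note that $Z_{W}$ and $Z$ can be coupled so that $|Z_{W}-Z|=O(1/W)$.

(a) Let $\xi$ and $\zeta$ be the indicators of $\{a>\uB/2\}$ and $\{b>\vB/2\}$, and let $d(m)=\|\xi-\zeta(\cdot+m/L)\|_{1}$. By (\ref{gamma}), $\E[d(m)]=O(\eta)$. For $k\in[-W:W]^{K}$,
\begin{equation}
\|\xi(\cdot+k/L)-\xi\|_{1}\leq d(m)+d(m+k).
\end{equation}
At least a fraction $2^{-K}$ of the offsets $m$ have $m+k$ in the window. Averaging over them shows that the left-hand side is $O(\eta)$, uniformly in $k$. In particular, $\|\xi-\zeta\|_{1}=O(\eta)$.

For a real shift $y$, the quantity $\|\xi(\cdot+y)-\xi\|_{1}$ is an average of its values at the neighboring lattice shifts. By the triangle inequality, it is $O(|y|+\eta)$. The Kolmogorov--Riesz theorem gives a subsequence on which $\xi$ and $\zeta$ converge to some $1_{A}$. Since $\eta\mathcal{H}_{0}(w)\to0$ and $U$ has only two zeros, $a-\uB\xi$ and $b-\vB\zeta$ tend to zero in measure. Hence $w\to A$.

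(b) Submodularity and Proposition~\ref{prop:U} give $U((a,b)\wedge\wB)\leq U(a,b)$, so we may assume $w\leq\wB$. Let $\alpha_{x}=1_{[0,a(x)]}$ and $\beta_{x}=1_{[0,b(x)]}$, so that $Q(\alpha_{x},\beta_{y})=U(a(x),b(y))$. Fix a smooth compactly supported mollifier $\rho$. Let $\bar{\alpha}$, $\bar{\beta}$, and $\chi$ be the convolutions of $\alpha$, $\beta$, and $1_{A}$ with $\rho$ in the variable $x$. Jensen's inequality gives
\begin{equation} \label{jensen}
\mathcal{H}_{0}(w)\geq\frac{1}{\eta}\int\E\left[Q(\bar{\alpha}_{x},\bar{\beta}_{x+\eta Z_{W}})\right]dx.
\end{equation}
In $L^{1}[0,\vB]$, the distance between $\nabla_{x}\bar{\beta}_{x}$ and the constant $\nabla\chi(x)$ is at most $\|\nabla\rho\|_{\infty}\|b-\vB1_{A}\|_{1}\to0$. Therefore, uniformly in $x$ and $Z_{W}$,
\begin{equation}
\bar{\beta}_{x+\eta Z_{W}}=\bar{\beta}_{x}+\eta\nabla\chi(x)\cdot Z_{W}+o(\eta)
\end{equation}
in that norm. Since $(\bar{\alpha}_{x},\bar{\beta}_{x})$ is a profile, the integrand in (\ref{jensen}) is at least $\eta\sigma(\nabla\chi(x))-o(\eta)$. It is also non-negative. Integrating over the support of $\chi$ gives $\liminf\mathcal{H}_{0}(w)\geq\int\sigma(\nabla\chi)$. Now let the radius of $\rho$ tend to zero.

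(c) Fix $\delta\in(0,1/4)$ and a mollification $\chi$ of $1_{A}$ with radius at most one. A profile that nearly attains $\sigma(\nabla\chi(x))$ at one point does so in a neighborhood. The zero profile attains it outside the support of $\chi$. A finite smooth partition of unity and the convexity of $Q$ therefore give profiles $(\alpha_{x},\beta_{x})$ with
\begin{equation}
\E\left[Q(\alpha_{x},\beta_{x}+\nabla\chi(x)\cdot Z)\right]\leq\sigma(\nabla\chi(x))+\delta.
\end{equation}
They are bounded and Lipschitz in $x$ for the supremum norm, and can be chosen to vanish at distance more than two from $A$.

For $x=l/L$, put $\alpha^{l}=\chi(x)+\eta\alpha_{x}$ and $\beta^{l}=\chi(x)+\eta\beta_{x}$. Subtracting the constant $\chi(x)$ from both arguments of $Q$ yields
\begin{equation}
Q(\alpha^{l},\beta^{l+m})=\eta Q(\alpha_{x},\beta_{x}+\nabla\chi(x)\cdot Z_{W})+O(\eta^{2}).
\end{equation}
Let $w^{\tau}(l)=(|\{\alpha^{l}>\tau\}|,|\{\beta^{l}>\tau\}|)$. Summing over the $O(L^{K})$ contributing positions and using (\ref{coarea}), we find a level $\tau\in[\delta,1-\delta]$ with
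\begin{equation}
(1-2\delta)\mathcal{H}_{0}(w^{\tau})\leq\Per(A)+C\delta+o(1),
\end{equation}
where $C$ depends only on $A$.

For small $\eta$, the state $w^{\tau}$ equals $\wB$ where $\chi>1-\delta/2$, and vanishes where $\chi<\delta/2$. Its $L^{1}$ distance from $\wB1_{A}$ is thus $O(\|\chi-1_{A}\|_{1}/\delta)+o(1)$. Let the radius of the mollifier and then $\delta$ tend to zero, and take a diagonal sequence. Together with (b), this proves (c).
\end{IEEEproof}

\section{Potential Theory}
Global minimization compares a bad region with the empty set. BP is instead stopped by any bad region that cannot lower its energy by giving up a small piece. This leads to two geometric constants.

\begin{definition}[Stable Sets]
Let $\lambda\geq0$. A bounded set $A$ with $|A|>0$ and finite perimeter is \emph{$\lambda$-stable} if there is $\delta>0$ such that $J_{\lambda}(A)\leq J_{\lambda}(D)$ for all $D\subset A$ with $|A\setminus D|\leq\delta$. Define
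\begin{equation}
\kappa(\Omega)=\inf\{\lambda\geq0:\Omega\text{ contains a $\lambda$-stable set}\},\qquad
h(\Omega)=\inf_{A\subset\Omega,\,|A|>0}\frac{\Per(A)}{|A|}.
\end{equation}
\end{definition}

The number $h$ is the Cheeger constant~\cite{Cheeger70} for the norm $\sigma$. Stability is a weak way of saying that the anisotropic mean curvature of $\partial A$ is at most $\lambda$. Both constants are non-increasing under inclusion, and are divided by $t$ when $\Omega$ is replaced by $t\Omega$. If $A$ is $\lambda_{0}$-stable and $\lambda>\lambda_{0}$, the submodularity of $\Per$ gives
\begin{equation} \label{absorb}
J_{\lambda}(D\cup A)\leq J_{\lambda}(D)+J_{\lambda}(A)-J_{\lambda}(D\cap A)
\leq J_{\lambda}(D)-(\lambda-\lambda_{0})|A\setminus D|
\end{equation}
for every bounded set $D$ of finite perimeter with $|A\setminus D|\leq\delta$.

\begin{theorem} \label{thm:threshold}
Suppose that Assumptions~\ref{as:monotone} and \ref{as:well} hold, and fix $K$ and a bounded open convex set $\Omega\ni0$. As $W\to\infty$ and $W/L\to0$ with $L=o(W^{3})$,
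\begin{align}
\epsilon_{\mathrm{BP}}&=\ec+\frac{\kappa(\Omega)+o(1)}{\mu}\,\frac{W}{L}, \label{BP}\\
\epsilon_{\mathrm{pot}}&=\ec+\frac{h(\Omega)+o(1)}{\mu}\,\frac{W}{L}. \label{pot}
\end{align}
The condition $L=o(W^{3})$ is not needed for (\ref{pot}) or for the upper bound in (\ref{BP}).
\end{theorem}

Theorem~\ref{thm:threshold} shows that the potential of the boundary state may exceed the global minimum by $\kappa(\Omega)W/L$, to first order, and by no more. The main difficulty is that a FP need not minimize the energy, so Theorem~\ref{thm:limit} does not apply to it directly. Lemma~\ref{lem:slide} below resolves this. We first record a consequence of the usual density estimate for perimeters.

\begin{lemma} \label{lem:holes}
Let $\lambda\geq0$, let $A$ be a bounded open set of finite perimeter, and let $A_{0}\subset A$ be compact and non-empty. If $J_{\lambda}(A)\leq J_{\lambda}(D)$ whenever $A_{0}\subset D\subset A$, then $A$ is $\lambda$-stable.
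\end{lemma}
\begin{IEEEproof}
Let $A_{t}$ be the open $t$-neighborhood of $A_{0}$, and choose $t_{0}>0$ with $A_{t_{0}}\subset A$. Take $D\subset A$ of finite perimeter, and put $\omega(t)=|A_{t}\setminus D|$. Cutting the complement of $D$ along $\partial A_{t}$ and using the coarea formula gives, for almost every $t$,
\begin{equation}
\Per(D\cup A_{t})+\Per(A_{t}\setminus D)\leq\Per(D)+C\omega'(t),
\end{equation}
where $C$ depends only on $\sigma$.

Suppose that $\Per(D\cup A_{t})>\Per(D)$ for all $t\in(0,t_{0})$. Then $\omega>0$ on this interval, and the isoperimetric inequality gives $c\,\omega^{1-1/K}\leq C\omega'$ almost everywhere. Hence $|A\setminus D|\geq\omega(t_{0})\geq(ct_{0}/(CK))^{K}$. If $|A\setminus D|$ is smaller than this constant, some $t$ therefore satisfies $\Per(D\cup A_{t})\leq\Per(D)$. For that $t$ we have $J_{\lambda}(D)\geq J_{\lambda}(D\cup A_{t})\geq J_{\lambda}(A)$.
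\end{IEEEproof}

The next lemma extends the shift argument of \cite{Yedla14,Kudekar15} by shifting a FP in all directions at once.

\begin{lemma} \label{lem:slide}
Suppose that BP fails at $\epsilon=\ec+\lambda\eta/\mu$ along a sequence with $L=o(W^{3})$. Then there is a non-empty compact set $E\subset\overline{\Omega}$ such that
\begin{equation} \label{slide}
J_{\lambda}(E+B)\leq J_{\lambda}(D)
\end{equation}
for every bounded open convex set $B\ni0$ and every $D\subset E+B$ that contains a neighborhood of $E$. In particular, $E+B$ has finite perimeter.
\end{lemma}
\begin{IEEEproof}
Let $u$ be a non-zero FP. By Lemma~\ref{lem:apriori}, the sets $\{l/L:u(l)>\theta\}$ are non-empty. Along a subsequence they converge in the Hausdorff metric to a compact set $E\subset\overline{\Omega}$. Outside any fixed neighborhood of $E$, the same lemma shows that $u$ is exponentially small in $1/\eta$.

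Put $v=\langle g(u)\rangle$ and $\hat{u}=\langle f(v)\rangle\geq u$, so that $v\leq\langle g(\hat{u})\rangle$. Being window averages, $v$ and $\hat{u}$ change by at most $1/(2W+1)$ between adjacent positions. Extend them to real positions by multilinear interpolation. This operation commutes with $\langle\cdot\rangle$. By Taylor's theorem, it commutes with $f$ and $g$ on these fields up to an error $O(W^{-2})$. Thus, at all real positions,
\begin{equation} \label{sub}
v\leq\langle g(\hat{u})\rangle+CW^{-2},\qquad
\hat{u}\leq\langle f(v)\rangle+CW^{-2}.
\end{equation}
For $s\in[0,1]$ and $l\in\mathbb{Z}^{K}$, define
\begin{equation}
v_{s}(l)=\max_{y\in\overline{B}}v(l-sLy),\qquad
\hat{u}_{s}(l)=\max_{y\in\overline{B}}\hat{u}(l-sLy).
\end{equation}
These fields are Lipschitz and non-decreasing in $s$. They also satisfy (\ref{sub}), because $f$ and $g$ are increasing.

We may assume that $D$ has finite perimeter, and a finite union of small balls shows that such sets $D$ exist. Let $z$ be a recovery sequence for $D$, and put
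\begin{equation}
z_{s}=(a_{s},b_{s})=z\vee(f(v_{s}),g(\hat{u}_{s})).
\end{equation}
These states are confined. The derivative of $a_{s}(l)$ in $s$ is non-negative, and is positive only if $a_{s}(l)=f(v_{s}(l))$. In that case (\ref{gradient}) and (\ref{sub}) give
\begin{equation}
\frac{\partial H_{\epsilon}}{\partial a(l)}(z_{s})=v_{s}(l)-\langle b_{s}\rangle(l)\leq CW^{-2}.
\end{equation}
The same argument applies to $b_{s}(l)$. Integration over $s$ yields $H_{\epsilon}(z_{1})\leq H_{\epsilon}(z_{0})+O(L^{K}/W^{2})$, that is,
\begin{equation} \label{descent}
\mathcal{H}_{\lambda}(z_{1})\leq\mathcal{H}_{\lambda}(z_{0})+O(L/W^{3}).
\end{equation}

We next compare $z_{0}$ with $z$. In a fixed small neighborhood of $E$, we have $z=\wB$ and, by Lemma~\ref{lem:apriori}, $z_{0}=\wB+O(\eta)$. Outside a smaller neighborhood, $z_{0}-z$ is exponentially small in $1/\eta$. Since $U$ is continuously differentiable and $\nabla U(\wB)=0$, each term of (\ref{energy}) at $\ec$ changes by $o(\eta)$, uniformly. Hence $z_{0}\to D$ and $\mathcal{H}_{0}(z_{0})\to\Per(D)$. It follows that $\mathcal{H}_{\lambda}(z_{0})\to J_{\lambda}(D)$.

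By (\ref{descent}) and Theorem~\ref{thm:limit}, a subsequence satisfies $z_{1}\to A$ with $J_{\lambda}(A)\leq J_{\lambda}(D)$. Outside the closure of $E+B$, the state $z_{1}$ tends to zero pointwise. At each point of $E+B$ we eventually have $\hat{u}_{1}>\theta$, so $b_{1}$ stays away from zero. Finally, each boundary point of $E+B$ lies in the closure of a translate of $B$ contained in this open set. The boundary therefore has no Lebesgue density point, and is a null set. Hence $A=E+B$ almost everywhere.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}]
Let $\epsilon$ be as in (\ref{scaling}). By monotonicity in $\epsilon$, it suffices to prove the following four claims.

\emph{1) If BP fails along a subsequence with $L=o(W^{3})$, then $\lambda\geq\kappa(\Omega)$.}
Take $E$ from Lemma~\ref{lem:slide}. Fixing $D$ and letting $B$ be a growing ball in (\ref{slide}) shows that $\lambda\geq0$. Next take $B=r\Omega$ with $r>0$. Lemma~\ref{lem:holes} with $A_{0}=E+(r/2)\overline{\Omega}$ shows that $E+r\Omega\subset(1+r)\Omega$ is $\lambda$-stable. Thus $\kappa(\Omega)\leq(1+r)\lambda$, and we let $r\to0$.

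\emph{2) If $\lambda>\kappa(\Omega)$, then BP eventually fails.}
We use constrained minimization in the manner of Kohn and Sternberg~\cite{Kohn89}. Choose a $\lambda_{0}$-stable set $A\subset\Omega$ with $\lambda_{0}<\lambda$, and take its constant $\delta$ smaller than $|A|$. Let $w=(a,b)$ minimize $H_{\epsilon}$ over the states supported in $\Lambda$ that satisfy
\begin{equation} \label{constraint}
w\leq\wB,\qquad\int_{A}(\vB-b)\,dx\leq\vB\delta.
\end{equation}
If $A\subset D'\subset\Omega$ has finite perimeter and $t<1$ is close to one, a recovery sequence for $tD'$ is eventually feasible. Letting $t\to1$ gives $\limsup\mathcal{H}_{\lambda}(w)\leq J_{\lambda}(D')$.

By Theorem~\ref{thm:limit}, every subsequence has a further subsequence with $w\to D$, where $D\subset\Omega$, $|A\setminus D|\leq\delta$, and $J_{\lambda}(D)\leq J_{\lambda}(D\cup A)$. Then (\ref{absorb}) forces $|A\setminus D|=0$. The integral constraint in (\ref{constraint}) is therefore eventually strict.

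Every positive coordinate of $w$ can now be decreased, so the corresponding derivative (\ref{gradient}) is non-positive. Since $\langle a\rangle,\langle b\rangle<1$, this gives $a\leq f(\langle b\rangle)$ and $b\leq g(\langle a\rangle)$. By induction, $u(\cdot,t)\geq1_{\Lambda}\langle a\rangle$ for all $t$. This field is non-zero, because $\delta<|A|$ implies $b\neq0$.

\emph{3) If $\lambda>h(\Omega)$, then some admissible state eventually has negative energy.}
Choose $A\subset\Omega$ and $t<1$ with $J_{\lambda}(tA)<0$, and take a recovery sequence for $tA$.

\emph{4) If admissible states of negative energy exist along a subsequence, then $\lambda\geq h(\Omega)$.}
The optimal $a(l)$ is zero wherever $\langle b\rangle(l)=0$. Hence a minimizer $w=(a,b)$ over admissible states exists and is confined, and $b\neq0$. If $\max b<1$, minimality in each coordinate gives $a=f(\langle b\rangle)$ and $b=1_{\Lambda}g(\langle a\rangle)$, so that $1_{\Lambda}\langle a\rangle$ is a non-zero FP. By Lemma~\ref{lem:apriori}, $\max b\geq g(\theta)$ in every case.

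For any state $w'$, the state $w\wedge w'$ is admissible. Thus (\ref{submodular}) gives $H_{\epsilon}(w\vee w')\leq H_{\epsilon}(w')$. The same inequality holds for every translate of $w$. By induction, the maximum $\bar{w}$ of the translates of $w$ by the vectors in $\mathbb{Z}^{K}\cap rL\Omega$ has negative energy.

Theorem~\ref{thm:limit} gives a subsequence with $\bar{w}\to A\subset(1+r)\Omega$ and $J_{\lambda}(A)\leq0$. The second component of $\bar{w}$ is at least $g(\theta)$ on a translate of $\mathbb{Z}^{K}\cap rL\Omega$, so $|A|>0$. Hence $h(\Omega)\leq(1+r)\lambda$, and we let $r\to0$.
\end{IEEEproof}

\section{Dependence on the Dimension}
The ratio $\kappa/h$ is the fraction of the first-order gain in $\epsilon_{\mathrm{pot}}$ that BP attains. Let $\|\cdot\|_{*}$ be the norm dual to $\sigma$. Its open unit ball $\Omega_{\sigma}$ is called the Wulff shape.

\begin{theorem} \label{thm:ratio}
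Under Assumptions~\ref{as:monotone} and \ref{as:well}, every bounded open convex set $\Omega\ni0$ satisfies
\begin{equation} \label{ratio}
\left(1-\frac{1}{K}\right)h(\Omega)\leq\kappa(\Omega)<h(\Omega).
\end{equation}
Equality holds on the left for the Wulff shape, where $\kappa(\Omega_{\sigma})=K-1$ and $h(\Omega_{\sigma})=K$. If $K\geq2$ and $\Omega'\subset\mathbb{R}^{K-1}$ is the projection of $\Omega$ along the last axis, then
\begin{equation} \label{projection}
\kappa(\Omega)\geq h(\Omega').
\end{equation}
\end{theorem}

The fraction $1-1/K$ does not depend on $f$, $g$, or $\Omega$. Inequality~(\ref{projection}) says that, to first order, BP in dimension $K$ is at least as good as global minimization in dimension $K-1$.

\begin{IEEEproof}
The lower bound in (\ref{ratio}) is a dilation argument of Derrick's type~\cite{Derrick64}. Let $A\subset\Omega$ be $\lambda_{0}$-stable with constant $\delta$, and let $\lambda>\lambda_{0}$. Let $D$ minimize $J_{\lambda}$ among subsets of $\Omega$ with $|A\setminus D|\leq\delta$. By (\ref{absorb}), $|A\setminus D|=0$. Hence $tD$ is a competitor for $t<1$ close to one. The derivative of
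\begin{equation}
J_{\lambda}(tD)=t^{K-1}\Per(D)-\lambda t^{K}|D|
\end{equation}
at $t=1$ is therefore non-positive. This gives $(K-1)h\leq K\lambda$.

For the upper bound, the isoperimetric inequality gives $h>0$ and a number $\omega_{0}\in(0,|\Omega|)$ such that $\Per(D)\geq2h|D|$ whenever $|D|\leq\omega_{0}$. Take $\lambda$ with $h(1-\omega_{0}/|\Omega|)<\lambda<h$. Sets of volume $\omega_{0}$ have $J_{\lambda}\geq h\omega_{0}$. Sets that nearly attain $h$ have volume above $\omega_{0}$ and $J_{\lambda}<h\omega_{0}$. A minimizer of $J_{\lambda}$ among subsets of $\Omega$ of volume at least $\omega_{0}$ thus has volume above $\omega_{0}$. It is $\lambda$-stable, so $\kappa\leq\lambda<h$.

For the Wulff shape, let $X(x)=x/\max\{t,\|x\|_{*}\}$ with $t\in(0,1]$. Since $\|X\|_{*}\leq1$, we have $\Per(D)\geq\int_{D}\operatorname{div}X$, with equality for $D=\Omega_{\sigma}$. The choice $t=1$ gives $h(\Omega_{\sigma})=K$. For $t<1$, we have $\operatorname{div}X=(K-1)/\|x\|_{*}$ almost everywhere outside $t\Omega_{\sigma}$. Therefore
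\begin{equation}
\Per(\Omega_{\sigma})-\Per(D)\leq\frac{K-1}{t}\,|\Omega_{\sigma}\setminus D|
\end{equation}
whenever $t\overline{\Omega}_{\sigma}\subset D\subset\Omega_{\sigma}$. Lemma~\ref{lem:holes} and $t\to1$ give $\kappa(\Omega_{\sigma})\leq K-1$, and (\ref{ratio}) gives equality.

To prove (\ref{projection}), take $\lambda>\kappa(\Omega)$ and $L=W^{2}$. By Theorem~\ref{thm:threshold}, BP eventually fails, so Lemma~\ref{lem:slide} supplies a set $E$. Let $E'$ be its projection, and put
\begin{equation}
A'=E'+r\Omega'\subset(1+r)\Omega',\qquad B=r\Omega'\times(-T,T).
\end{equation}
Choose $R$ with $|x_{K}|\leq R$ on $\overline{\Omega}$. The set $E+B$ is contained in $A'\times(-T-R,T+R)$, and coincides with this cylinder for $|x_{K}|<T-R$. The restriction of $\sigma$ to $p_{K}=0$ is the surface tension in dimension $K-1$. Hence
\begin{equation}
J_{\lambda}(E+B)\geq2(T-R)\Per(A')-2\lambda(T+R)|A'|.
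\end{equation}
By (\ref{slide}) with a fixed $D$, the left-hand side is bounded above as $T\to\infty$. Thus $\Per(A')\leq\lambda|A'|$ and $h(\Omega')\leq(1+r)\lambda$. Let $r\to0$ and $\lambda\to\kappa(\Omega)$.
\end{IEEEproof}

We now return to the hypercube. Put $\kappa_{K}=\kappa(\mathcal{C}_{K})$ and $h_{K}=h(\mathcal{C}_{K})$. Let $\sigma_{\mathrm{u}}>0$ and $\sigma_{\mathrm{g}}>0$ be the values of $S(Y)$ for $Y$ uniform on $[-1,1]$ and for $Y$ standard Gaussian, respectively.

\begin{theorem} \label{thm:cube}
Under Assumptions~\ref{as:monotone} and \ref{as:well}, we have $\kappa_{2}=\sigma_{\mathrm{u}}$ and
\begin{equation} \label{interlace}
0=\kappa_{1}<h_{1}=\kappa_{2}<h_{2}\leq\kappa_{3}<h_{3}\leq\kappa_{4}<\cdots.
\end{equation}
Furthermore,
\begin{equation} \label{sqrtK}
\lim_{K\to\infty}\frac{\kappa_{K}}{\sqrt{K}}
=\lim_{K\to\infty}\frac{h_{K}}{\sqrt{K}}
=\frac{\pi\sigma_{\mathrm{g}}}{\sqrt{3}}.
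\end{equation}
\end{theorem}

The small parameter in \cite{Takeuchi13} is $M=W(W+1)/(3L^{2})$. In these terms, the largest excess potential of the boundary state that BP tolerates is asymptotic to $\pi\sigma_{\mathrm{g}}\sqrt{KM}$. Here the limit of Theorem~\ref{thm:threshold} is taken before $K\to\infty$.

\begin{IEEEproof}
A subset of $(-1,1)$ of positive length has perimeter at least $2\sigma_{\mathrm{u}}$, so $h_{1}=\sigma_{\mathrm{u}}$. Since $\sigma$ equals $\sigma_{\mathrm{u}}$ on the coordinate vectors, $\Omega_{\sigma}\subset\sigma_{\mathrm{u}}\mathcal{C}_{K}$. Thus $\kappa_{K}\leq(K-1)\sigma_{\mathrm{u}}$. Theorem~\ref{thm:ratio} now gives $\kappa_{2}=\sigma_{\mathrm{u}}$ and (\ref{interlace}). By (\ref{ratio}), it suffices to prove (\ref{sqrtK}) for $h_{K}$.

We use the mean central limit theorem~\cite{Goldstein10}: if $Y_{i}$ are independent and centered with total variance $s^{2}$, then the $L^{1}$-Wasserstein distance between $\sum_{i}Y_{i}$ and a centered Gaussian of variance $s^{2}$ is at most $s^{-2}\sum_{i}\E|Y_{i}|^{3}$. For $Y_{i}=p_{i}Z_{i}$, this bound is at most $\|p\|_{\infty}$. With $\bar{\sigma}=\sigma_{\mathrm{g}}/\sqrt{3}$, Lemma~\ref{lem:sigma} gives
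\begin{equation} \label{CLT}
\bigl|\sigma(p)-\bar{\sigma}|p|\bigr|\leq2\|p\|_{\infty}.
\end{equation}

For the upper bound, take the probability density $\chi(x)=\prod_{i}\cos^{2}(\pi x_{i}/2)$ on $\mathcal{C}_{K}$, as in the proof of Cheeger's inequality. The coarea formula gives $h_{K}\leq\int\sigma(\nabla\chi)=\E[\sigma(p)]$, where $x$ has density $\chi$ and $p_{i}=-\pi\tan(\pi x_{i}/2)$. The $p_{i}$ are independent and identically distributed with second moment $\pi^{2}$. Thus $\E|p|\leq\pi\sqrt{K}$ and $\E\|p\|_{\infty}=o(\sqrt{K})$. By (\ref{CLT}), $h_{K}\leq(\pi\bar{\sigma}+o(1))\sqrt{K}$.

For the lower bound, we first show that
\begin{equation} \label{delocalized}
\bar{\sigma}X\cdot p\leq(1+C\delta)\sigma(p)\quad
\text{if }|X|\leq1\text{ and }\|X\|_{\infty}\leq\delta^{2},
\end{equation}
with $C$ independent of $K$ and $\delta>0$. Let $p'$ be obtained from $p$ by setting to zero the coordinates with $|p_{i}|>\delta|p|$. Then $\|p-p'\|_{1}\leq|p|/\delta$, so $X\cdot p\leq|p'|+\delta|p|$. By (\ref{CLT}) and the monotonicity in Lemma~\ref{lem:sigma},
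\begin{equation}
\bar{\sigma}|p'|\leq\sigma(p)+2\delta|p|,\qquad
\bar{\sigma}|p|\leq\sigma(p)+2\|p\|_{\infty}\leq(1+2/\sigma_{\mathrm{u}})\sigma(p).
\end{equation}
These inequalities prove (\ref{delocalized}).

Now fix $k\in(0,\pi/2)$. On the closed cube, put $y_{i}=\tan(kx_{i})/\sqrt{K}$ and $X=2y/(1+|y|^{2})$. Then $|X|\leq1$ and $\|X\|_{\infty}\leq2\tan(k)/\sqrt{K}$. Since $\operatorname{div}y=k\sqrt{K}(1+|y|^{2})$,
\begin{equation}
\operatorname{div}X=2k\sqrt{K}-\frac{4\sum_{i}y_{i}^{2}\,\partial y_{i}/\partial x_{i}}{(1+|y|^{2})^{2}}
\geq2k\sqrt{K}-\frac{k}{\sqrt{K}\cos^{2}k}.
\end{equation}
For large $K$, the divergence theorem and (\ref{delocalized}) give $(1+C\delta)\Per(A)\geq\bar{\sigma}\int_{A}\operatorname{div}X$ for all $A\subset\mathcal{C}_{K}$. Hence $\liminf h_{K}/\sqrt{K}\geq2k\bar{\sigma}/(1+C\delta)$. Let $\delta\to0$ and $k\to\pi/2$.
\end{IEEEproof}

Finally, the order $\sqrt{KM}$ cannot be exceeded by keeping $W$ fixed or by passing to vector systems with convex $F$ and $G$. The following bound needs neither monotonicity nor any limit. Products in (\ref{potential}) are now inner products.

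\begin{proposition} \label{prop:vector}
Let $F$ and $G$ be convex and continuously differentiable on $\mathbb{R}^{N}$. Suppose that they and their gradients $f$ and $g$ vanish at $0$. Let $\Omega=\mathcal{C}_{K}$, with arbitrary positive integers $K$, $L$, and $W$. If a FP $\uB$ of $f\circ g$, with $\vB=g(\uB)$, satisfies
\begin{equation} \label{ceiling}
V(0)-V(\uB)>\frac{\pi}{2}(\uB\cdot\vB)\sqrt{KM},
\end{equation}
then there is $A\subset\Lambda$ such that (\ref{DE}) started from $\uB1_{A}$ does not converge to zero.
\end{proposition}
\begin{IEEEproof}
Let $c(j)=\cos(\pi j/(2L))$ for $|j|<L$, and $c(j)=0$ otherwise. In $\ell^{2}(\mathbb{Z})$,
\begin{equation}
\|c(\cdot+1)-c\|^{2}=2\left(1-\cos\frac{\pi}{2L}\right)\|c\|^{2}\leq\frac{\pi^{2}}{4L^{2}}\|c\|^{2}.
\end{equation}
Since $\E[m_{1}^{2}]=ML^{2}$, the triangle inequality gives $\E\|c(\cdot+m_{1})-c\|^{2}\leq(\pi^{2}M/4)\|c\|^{2}$. Write the left-hand side as $2(1-r)\|c\|^{2}$, where $r\in[0,1]$. For $\chi(l)=\prod_{i}c(l_{i})$, we obtain
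\begin{equation}
\E\|\chi(\cdot+m)-\chi\|^{2}=2(1-r^{K})\|\chi\|^{2}\leq\frac{\pi^{2}KM}{4}\|\chi\|^{2}.
\end{equation}
The Cauchy--Schwarz inequality gives $\sum_{l}\E|\chi^{2}(l+m)-\chi^{2}(l)|\leq\pi\sqrt{KM}\sum_{l}\chi^{2}(l)$. Some non-empty level set $A\subset\Lambda$ of $\chi^{2}$ therefore satisfies
\begin{equation}
\sum_{l}\E|1_{A}(l+m)-1_{A}(l)|\leq\pi\sqrt{KM}\,\#A.
\end{equation}

Define $H$ by (\ref{energy}), with the conjugates taken on $\mathbb{R}^{N}$. Convexity gives $\uB\cdot\vB\geq0$, so (\ref{ceiling}) implies
\begin{equation}
H(\uB1_{A},\vB1_{A})=V(\uB)\,\#A+\frac{\uB\cdot\vB}{2}\sum_{l}\E|1_{A}(l+m)-1_{A}(l)|<0.
\end{equation}
The updates $a=f(\langle b\rangle)$ and $b=1_{\Lambda}g(\langle a\rangle)$ in (\ref{DE}) minimize $H$ over $a$ and over admissible $b$, respectively. Hence
\begin{equation}
\min_{a}H(a,g(u))=\sum_{l}\bigl\{u\cdot g(u)-G(u)-F(\langle g(u)\rangle)\bigr\}(l)
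\end{equation}
is negative at $u=\uB1_{A}$ and does not increase along the iteration. It is continuous and vanishes at $u=0$, so the iterates cannot converge to zero.
\end{IEEEproof}

\end{document}
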